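# Analogy-preserving Functions with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analogical proportions can be used to enlarge a training set, and a labeling function is called Analogy Preserving (AP) when this never creates a wrong example. Couceiro, Hug, Prade and Richard proved that the Boolean AP functions are the affine ones. For nominal data, only a subclass has been described since, whose members take two values or depend on a single attribute. We describe all AP functions, for arbitrary attribute domains and any finite number $k$ of labels. Each of them comes with an abelian group $G$ acting freely on its labels, and all attributes outside a small core act as translations by $G$. With $q=k/|G|$, the core has at most $\min\{q-1,(q+13)/2\}$ attributes, whatever the total number of attributes. This bound is optimal up to an additive constant of 7. The Boolean theorem follows by taking $k=2$.

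## 1 Introduction

When labeled examples are scarce, one may try to manufacture new ones. Analogical extension does so from triples of examples. It looks for an item $d$ such that "$a$ is to $b$ as $c$ is to $d$", and labels it by solving the same proportion between labels [Bayoudh *et al.*, 2007; Hug *et al.*, 2016]. A classifier trained on the result inherits its mistakes, so it matters which labeling functions guarantee that there are none. These are the AP functions.

For Boolean attributes and two labels, [Couceiro *et al.*, 2017] showed that the AP functions are the affine functions, and suggested a generalization to nominal attributes. With more than two labels the question changes in nature. The labels carry no addition and there is no algebraic normal form. Moreover every Latin square turns out to be AP, so AP functions need not be affine in any sense.

We prove that the failure of affinity is always confined to a few attributes. Every AP function with $k$ labels can be written

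$$f(x)=\Big(\prod_{i\notin C}\varphi_i(x_i)\Big)\,h(x_C),\qquad |C|\le\min\Big\{q-1,\ \frac{q+13}{2}\Big\}.$$

Here the $\varphi_i$ take values in an abelian group $G$ acting freely on the labels, and $q=k/|G|$. A condition on $h$ alone makes this a characterization. For example, an AP function with a prime number $p$ of labels and more than $(p+13)/2$ essential attributes is a sum modulo $p$.

Section 2 reviews earlier descriptions of AP functions. Section 3 sets up nominal proportions and states the problem, and Section 4 solves it. Section 5 determines the numbers of labels for which all AP functions are affine, and shows that our bound is nearly exact.

## 2 Earlier Descriptions of AP Functions

The Boolean theorem has been extended in three exact forms.

1. [Couceiro *et al.*, 2020] treat nominal domains for *hard* AP functions, which must send every proportion to a proportion. These are the functions of one attribute and the functions $\psi(\psi_1(x_1)\oplus\dots\oplus\psi_m(x_m))$ with Boolean-valued $\psi_i$. This excludes AP functions as simple as $x_1+x_2 \bmod 3$.
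2. [Couceiro and Lehtonen, 2024] build a Galois theory relating models of analogy to classes of functions. They compute the classes explicitly on the two-element set.
3. [Cunha *et al.*, 2026] describe the continuous AP functions for numerical proportions based on generalized means. They note that the nominal problem has been addressed only in part.

Approximate versions are studied in [Couceiro *et al.*, 2018; Cunha *et al.*, 2026] and, in the language of property testing, in [Westover *et al.*, 2024]. In these works an addition on the labels is given in advance.

Our result also has relatives in other fields. Condition (1) below is an unordered form of the independence condition from which [Debreu, 1960] derives additive utilities under topological assumptions. Groups likewise arise from multiary quasigroups that factor in enough ways [Zaslavsky, 2012]. When $f$ is already a sum in an abelian group and $G$ is the stabilizer of its image, the bound $q-1$ follows from the theorem of [Kneser, 1953]. Our threshold of two labels per attribute is modeled on the inverse theorems for zero-sum-free sequences [Savchev and Chen, 2007; Yuan, 2007; Lev, 2021]. Here we have no order, no solvability assumption and no ambient group, and the proofs use none of these theorems.

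## 3 Nominal Proportions for Sample Extension

### 3.1 Proportions and Extensions

Let $X_1,\dots,X_m$ be nonempty sets and $X=X_1\times\dots\times X_m$. Let $f\colon X\to Y$ be *onto* a finite set $Y$ of $k$ labels. For $K\subseteq[m]=\{1,\dots,m\}$, put $X_K=\prod_{i\in K}X_i$, and let $x_K$ be the restriction of $x$ to $K$. Tuples on disjoint sets of attributes are concatenated as $(u,v)$. The tuple $x_i^b$ is $x$ with its $i$-th entry replaced by $b$. We abbreviate $K\cup\{i\}$ and $K\setminus\{i\}$ to $K+i$ and $K-i$.

We use the usual nominal proportion: $a:b::c:d$ holds if $a=b$ and $c=d$, or if $a=c$ and $b=d$. On $\{0,1\}$ this is the Standard model of [Miclet and Prade, 2009]. It is extended to tuples componentwise. The proportions in $X$ are thus the quadruples

$$(u,v):(u',v)::(u,v'):(u',v'),$$

where $K\subseteq[m]$, $u,u'\in X_K$ and $v,v'\in X_{[m]\setminus K}$.

Let $S\subseteq X$ be a finite sample and $d\notin S$. Each triple $(a,b,c)\in S^3$ with $a:b::c:d$ proposes as a label for $d$ the solution of $f(a):f(b)::f(c):y$, if there is one. The **analogical extension** of $S$ gives each such $d$ its most frequently proposed label.

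### 3.2 Analogy-preserving Functions

**Definition 1.** *The function $f$ is **AP** if, for every sample, all labels assigned by the analogical extension agree with $f$.*

The following reformulation adapts Proposition 1 of [Couceiro *et al.*, 2017].

**Proposition 1.** *The function $f$ is AP if and only if, for all $K,u,u',v,v'$ as above,*

$$f(u,v)=f(u',v)\ \Longrightarrow\ f(u,v')=f(u',v').\tag{1}$$

*Proof.* The label equation is solvable exactly when $f(a)=f(b)$ or $f(a)=f(c)$. In both cases (1) says that its solution is $f(d)$.

Conversely, suppose (1) fails on a proportion $a:b::c:d$. Then $u\ne u'$ and $v\ne v'$, so the four tuples are distinct. The only triples of $S=\{a,b,c\}$ in proportion with $d$ are $(a,b,c)$ and $(a,c,b)$. Both propose the wrong label $f(c)$. □

**Problem 1.** *Describe the functions satisfying (1), for arbitrary attribute domains and any finite number of labels.*

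## 4 The Class of Nominal AP Functions

### 4.1 Admissible Groups

**Definition 2.** *An abelian group $G$ of permutations of $Y$ is **admissible** for a function $f$ with values in $Y$ if, for all $t\in G$ and all $K,u,u',v,v'$,*

$$t\,f(u,v)=f(u',v)\ \Longrightarrow\ t\,f(u,v')=f(u',v').\tag{2}$$

Thus $f$ is AP exactly when the trivial group is admissible. If $f$ is onto, the case $K=\emptyset$ shows that an admissible group acts **freely**, that is, only the identity has a fixed point.

**Proposition 2.** *Let $C\subseteq[m]$, let $G$ be admissible for $h\colon X_C\to Y$, and let $\varphi_i\colon X_i\to G$ for $i\notin C$. Then $G$ is admissible for*

$$f(x)=\Big(\prod_{i\notin C}\varphi_i(x_i)\Big)\,h(x_C).\tag{3}$$

*In particular, $f$ is AP.*

*Proof.* Let $\varphi(u)$ be the product of the $\varphi_i(u_i)$ over the attributes of $u$ outside $C$. Since $G$ is abelian, the equation $tf(u,v)=f(u',v)$ is equivalent to

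$$\varphi(u')^{-1}t\,\varphi(u)\,h(u_C,v_C)=h(u'_C,v_C).$$

Its truth does not depend on $v$. □

We call $C$ the **core** of the representation (3). For the converse, **we fix an AP function $f$ and an admissible group $G$ of largest order**. Let $q=k/|G|$ be the number of orbits of $G$, and fix a base point $o\in X$.

### 4.2 Counting the Labels of Sections

For $u,u'\in X_K$, write $u\sim u'$ if $tf(u,v)=f(u',v)$ for some $t\in G$ and some $v$. By (2), the same $t$ then works for every $v$, so $\sim$ is an equivalence relation. It obeys the cancellation rule

$$(u,w)\sim(u',w)\iff u\sim u',\tag{4}$$

which we use constantly. In particular, a part of a tuple may be replaced by its class.

Let $Q_K=X_K/{\sim}$ and $n(K)=|Q_K|$. For every $v$, the section $f(\cdot,v)$ meets exactly $n(K)$ orbits. So $n$ is nondecreasing, $n(\emptyset)=1$ and $n([m])=q$. Put

$$C=\{i: n(\{i\})\ge2\}.$$

For $i\notin C$ and $b\in X_i$ we have $o_i\sim b$. Hence some $\varphi_i(b)\in G$ satisfies $f(x_i^b)=\varphi_i(b)f(x_i^{o_i})$ for all $x$. This gives (3) with $h(x_C)=f(x_C,o_{[m]\setminus C})$. The group $G$ is admissible for $h$, and $n(C)=q$. It remains to bound $|C|$.

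In arguments that involve only $\sim$, we identify equivalent values of an attribute, so that $i$ has $n(\{i\})$ values. Let $K,L$ be disjoint and $w\in X_L$. A class of $Q_{K\cup L}$ **misses** $w$ if it has no representative of the form $(u,w)$. By (4), exactly $n(K\cup L)-n(K)$ classes miss $w$. For $j\notin K$ we write

$$\lambda_K(j)=n(K+j)-n(K).$$

Two attributes $i\ne j$ are **twins** if both are two-valued and $n(\{i,j\})=3$. Given names $0,1$ for the values of $i$, this means that those of $j$ can be named so that $(0,1)\sim(1,0)$. Two distinct twins of the same attribute are twins, as one sees by cancelling the middle entry in $(1,0,0)\sim(0,1,0)\sim(0,0,1)$.

**Property 1.** *Let $i\neq j$ lie outside $K$.*

*(a) If $\lambda_K(j)=0$, then $\lambda_{K+i}(j)=0$.*

*(b) $\lambda_{K+i}(j)\le\lambda_K(j)\,(1+\lambda_K(i))$.*

*(c) If $i$ and $j$ are twins, then $\lambda_{K+i}(j)\le\lambda_K(j)$.*

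*Proof.* Part (a) follows from (b). For (b), we count the classes $(u,a,b)$ of $Q_{K+i+j}$ that miss $o_j$. For each of them, $(u,b)$ misses $o_j$ in $Q_{K+j}$.

Those having a representative with $a=o_i$ are determined by the class of $(u,b)$, so there are at most $\lambda_K(j)$. For the others, $(u,a)$ lies in one of the $\lambda_K(i)$ classes missing $o_i$. Fix a representative $(u,a)$ of each such class. For it, at most $\lambda_K(j)$ values of $b$ are possible.

For (c), name the values so that $(u,0,1)\sim(u,1,0)$. A class missing the value $0$ of $j$ must have the form $(u,1,1)$. It is determined by the class of $(u,1)$ in $Q_{K+j}$, which also misses $0$. □

**Property 2.** *If $I\subseteq K\subseteq M$ and $n(I)=n(K)<n(M)$, then $n(M)-n(K)\ge n(K\setminus I)$.*

*Proof.* Write tuples of $X_M$ as $(u,v,w)$, on $I$, $K\setminus I$ and $M\setminus K$ respectively. Fix $w_0$ and a class $(u,v,w)$ missing $w_0$. We claim that $(u,v',w)$ misses $w_0$ for every $v'$.

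Since $n(I)=n(K)$, every class of $Q_K$ has a representative ending in $v'$. So if the claim failed, we would have $(u,v',w)\sim(u',v',w_0)$ for some $u'$. By (4) this gives $(u,v,w)\sim(u',v,w_0)$, a contradiction. As $v'$ varies, we obtain $n(K\setminus I)$ distinct classes missing $w_0$. □

### 4.3 Two Ways of Enlarging the Group

For $i\in[m]$ and $b\in X_i$, consider the rule

$$\sigma_{i,b}\colon\ t\,f(x_i^{o_i})\longmapsto t\,f(x_i^b)\qquad(t\in G,\ x\in X).$$

By (2) with $K=[m]-i$, it is a well-defined bijection between two unions of orbits. It commutes with $G$.

Let $\Gamma\supseteq G$ be an abelian group of permutations of $Y$. An attribute $j$ is **$\Gamma$-linear** if some $\varphi_j\colon X_j\to\Gamma$ satisfies $f(x_j^b)=\varphi_j(b)f(x_j^{o_j})$ for all $x$ and $b$. A set of attributes is $\Gamma$-linear if all its members are. It is **linear** if it is $\Gamma$-linear for some such $\Gamma$.

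**Property 3.**

*(a) If $n(\{i\})=2$, then $\{i\}$ is linear.*

*(b) If $T\subseteq T'$, $T$ is $\Gamma$-linear and $n(T')<2n(T)$, then $T'$ is $\Gamma$-linear.*

*(c) If $C$ is linear, then $C=\emptyset$.*

*Proof.* (a) Take $b\not\sim o_i$. As $G$ acts freely, $\sigma_{i,b}$ extends to a permutation $\sigma$ of $Y$ commuting with $G$. Every value of $i$ is equivalent to $o_i$ or to $b$, so $\Gamma=\langle G,\sigma\rangle$ works.

(b) Let $j\in T'\setminus T$ and $b\in X_j$. Exactly $n(T)$ classes of $Q_{T+j}$ have a representative ending in $b$, and the same holds for $o_j$. These two sets of classes must meet. So there are $t,u,u'$ with $tf(u,o_j,w)=f(u',b,w)$ for all $w$. Writing $\varphi(u)=\prod_{i\in T}\varphi_i(u_i)$, we get

$$f(o_T,b,w)=\varphi(u')^{-1}t\,\varphi(u)\,f(o_T,o_j,w).$$

Applying $\varphi(u'')$ to both sides replaces $o_T$ by an arbitrary $u''$. Hence $j$ is $\Gamma$-linear.

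(c) Attributes outside $C$ are $G$-linear, so $f(x)=\prod_i\varphi_i(x_i)f(o)$ with all factors in one group $\Gamma\supseteq G$. This group is transitive, and it is admissible by Proposition 2 with an empty core. Maximality gives $\Gamma=G$, so $q=1$ and $C=\emptyset$. □

The second way applies to a set of attributes each of which is redundant.

**Property 4.** *Let $M\subseteq C$, with $|M|\ge 2$, satisfy $n(M-i)=n(M)$ and $n(M-i-j)\ge n(M)-1$ for all distinct $i,j\in M$. Then $4^{|M|}\le n(M)^3$.*

*Proof.* Put $N=n(M)$. For $z\in X_{[m]\setminus M}$, let

$$W_z=\{tf(u,z):t\in G,\ u\in X_M\}.$$

This set consists of $N$ orbits, and it does not shrink when one entry $u_i$ is prescribed. So for $i\in M$, each $\sigma_{i,b}$ is a permutation of $Y$ preserving every $W_z$. For $L\subseteq M$, let $\Gamma_L$ be generated by $G$ and the $\sigma_{i,b}$ with $i\in L$. Write $\Gamma_i=\Gamma_{\{i\}}$ and $\Gamma=\Gamma_M$.

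*Step 1: $\Gamma_i$ and $\Gamma_j$ commute elementwise when $i\ne j$.* Let $\sigma=\sigma_{i,a}$ and $\tau=\sigma_{j,b}$. The maps $\sigma\tau$ and $\tau\sigma$ agree on every $tf(u,z)$ with $u_i=o_i$ and $u_j=o_j$. These labels fill all orbits of $W_z$ but at most one. The commutator $(\tau\sigma)^{-1}\sigma\tau$ therefore preserves the remaining orbit, if any, and acts on it as some $t_0\in G$.

We show $t_0=1$ by the usual transfer construction. Choose representatives $y_1,\dots,y_N$ of the orbits in $W_z$. A permutation $\rho$ of $W_z$ commuting with $G$ sends each $y_r$ to some $t_ry_{r'}$, and $\rho\mapsto\prod_rt_r$ is a homomorphism into $G$. It sends our commutator to $t_0$. As $G$ is abelian, $t_0=1$.

*Step 2: $\Gamma$ acts in the same way on all the $W_z$.* We claim that for $\gamma\in\Gamma$ and $u\in X_M$ there are $t\in G$ and $u'\in X_M$ with

$$\gamma f(u,z)=tf(u',z)\quad\text{for all }z.\tag{5}$$

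For $\gamma=\sigma_{i,b}$, replace $u$ by an equivalent tuple with $i$-th entry $o_i$ and apply the definition. The general case follows by composition, since $\Gamma$ is finite and $G$ is central.

Fix one of the sets $W_z$ and call it $W$. By (5) and (2), an element of $\Gamma$ fixing $W$ pointwise is the identity. For a tuple $w$ on a subset of $M$, put $\pi(w)=\prod_i\sigma_{i,w_i}$. Then $f(u,z)=\pi(u)f(o_M,z)$, so $\Gamma$ is transitive on $W$.

*Step 3: the center of $\Gamma$ is $G$.* By maximality, it suffices to check (2) for a central element $\zeta$. Split the tuples in (2) as $u=(u_1,u_2)$, $u'=(u'_1,u'_2)$ and $v=(v_1,v_2)$, where the first parts lie on attributes of $M$ and the second parts outside. By Step 1, the factor $\pi(v_1)$ cancels from $\zeta f(u,v)=f(u',v)$. This leaves

$$\gamma f(o_M,u_2,v_2)=f(o_M,u'_2,v_2),\qquad\gamma=\pi(u'_1)^{-1}\zeta\,\pi(u_1).$$

By (5), the left side equals $tf(w,u_2,v_2)$, with $t$ and $w$ independent of $v$. By (2), the truth of the equation does not depend on $v$.

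*Step 4: counting.* Each $\Gamma_i$ strictly contains $G$, because $i\in C$. If it were abelian it would be central, contrary to Step 3. A group that is cyclic modulo a central subgroup is abelian, so $|\Gamma_i/G|\ge4$. Also $\Gamma_i\cap\Gamma_{M-i}$ is central, hence equal to $G$. It follows that $|\Gamma_L|\ge4^{|L|}|G|$ for all $L\subseteq M$.

Let $K\subseteq M$ be minimal such that $\Gamma_K$ is transitive on $W$. Each $\Gamma_L$ is normal in $\Gamma$, so its orbits on $W$ have a common size. When an attribute $i\in K$ is added to $L\subseteq K-i$, this size is multiplied by an integer. The integer is not $1$, for otherwise $\Gamma_i$ would preserve every $\Gamma_L$-orbit, hence every $\Gamma_{K-i}$-orbit, and $\Gamma_{K-i}$ would be transitive. Thus $2^{|K|}\le N$.

Finally, $\Gamma_{M\setminus K}$ commutes with the transitive group $\Gamma_K$. If one of its elements fixes a point of $W$, it fixes all of $W$ and is the identity. So $|\Gamma_{M\setminus K}|\le|W|=N|G|$, and $4^{|M\setminus K|}\le N$. Altogether $4^{|M|}\le N^2\cdot N$. □

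**Property 5.** *Every $M\subseteq C$ satisfies $n(M)\ge|M|+1$.*

*Proof.* A minimal counterexample has $|M|\ge2$, $n(M-i)=n(M)=|M|$ and $n(M-i-j)\ge|M|-1$. Property 4 gives $4^{|M|}\le|M|^3$, which is false. □

This already yields $|C|\le q-1$. The remaining work halves the bound.

### 4.4 Sections with Few Labels

The **deficiency** of $M\subseteq C$ is $\Delta(M)=2|M|-n(M)$. We will show that sets of large deficiency are linear.

Call $M\subseteq C$ **irredundant** if $n(M-j)<n(M)$ for all $j\in M$. By Property 1(a), we then have $\lambda_K(j)\ge1$ whenever $K\subseteq M-j$ and $j\in M$. In particular, subsets of an irredundant set are irredundant.

**Property 6.** *Let $K$ and $R$ be disjoint, with $K\cup R$ irredundant, $|R|\ge2$, and $\lambda_K(j)=1$ for all $j\in R$. Then the attributes of $R$ are two-valued, and one of the following holds.*

*(a) They are pairwise twins.*

*(b) Some $y\in Q_K$ satisfies $(y,w)\not\sim(y',w')$ for all $y'\ne y$ and $w,w'\in X_R$. Moreover $n(K\cup L)=n(K)-1+n(L)$ for all $L\subseteq R$.*

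*Proof.* For $j\in R$, call a pair $(y,b)\in Q_K\times X_j$ *rigid* if it is equivalent to no other pair. Equivalently, it misses all values other than $b$. Each value is missed by exactly one class, so for a given $b$ at most one pair $(y,b)$ is rigid.

Take distinct $i,j\in R$ and $b'\in X_j$. By irredundancy, some class $(y,a,b)$ of $Q_{K+i+j}$ misses $b'$. Then $(y,b)$ is the unique class of $Q_{K+j}$ missing $b'$. We show that $(y,a)$ and $(y,b)$ are both rigid.

- If $(y,a)\sim(y',a')$, then $(y',a',b)$ misses $b'$, and so does $(y',b)$. Hence $y'=y$, and then $a'=a$.
- If $(y,b)\sim(y'',b'')$, then $(y'',a,b'')$ misses $b'$, so $(y'',a)$ is rigid by the previous point. Hence $y''=y$, and then $b''=b$.

Thus the class missing any given value of $j$ is rigid. The classes missing $b'$ and $b$ are distinct, and each of them misses all values but one. If $j$ had three values, some value would be missed by both, which is impossible. So every attribute of $R$ is two-valued.

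For each $b\in\{0,1\}$ there is now exactly one $y$ with $(y,b)$ rigid. Call these elements the *ends* of $j$. The argument above shows that each end of $j$ is an end of $i$. So all attributes of $R$ have the same set of ends.

Suppose there are two ends $y^0\ne y^1$. Name the values of each attribute so that $(y^b,b)$ is rigid, and use subscripts to indicate the attribute. Then $(y^1,0_i)\sim(y',1_i)$ for some $y'\ne y^1$, and $(y',1_j)\sim(y'',0_j)$ for some $y''$. Hence

$$(y^1,0_i,1_j)\sim(y'',1_i,0_j).$$

If $y''\ne y^1$, then $(y'',1_i)\sim(y''',0_i)$ for some $y'''$. Cancelling $0_i$ would give $(y^1,1_j)\sim(y''',0_j)$, against rigidity. So $y''=y^1$ and $(0_i,1_j)\sim(1_i,0_j)$. This is (a).

Suppose there is a single end $y$. For $y'\ne y$, each pair $(y',b)$ is equivalent to a pair $(y'',1-b)$, and $y''\ne y$ by rigidity. Change entries one at a time. For any $w,w'\in X_L$, this gives $(y',w)\sim(y'',w')$ with $y''\ne y$. So the tuples $(y',w)$ with $y'\ne y$ form exactly $n(K)-1$ classes, none containing a tuple $(y,w')$. The tuples $(y,w')$ form $n(L)$ further classes. This is (b). □

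**Property 7.** *An irredundant set $M$ with $\Delta(M)\ge2$ contains a set $R$ of pairwise twins with $|R|\ge\Delta(M)$ and $n(M)-n(M\setminus R)=|R|$.*

*Proof.* We use induction on $|M|$. Among the nonempty subsets of $M$ of least deficiency, let $K$ be maximal, and put $R=M\setminus K$. Singletons have deficiency at most $0$, so $\Delta(K)\le0$. Adding an attribute of $M$ raises the deficiency by at most $1$, so $|R|\ge\Delta(M)$. For $j\in R$ we have $\Delta(K+j)>\Delta(K)$, so $\lambda_K(j)=1$. Property 6 therefore applies.

In case (a), Property 1(c) shows that adding the attributes of $R$ to $K$ raises $n$ by exactly $1$ each time. So $R$ is as required.

In case (b), $\Delta(M)=\Delta(K)+\Delta(R)+1$. Suppose first that $\Delta(K)\le-1$. Then $\Delta(R)\ge\Delta(M)$, and induction provides a set $R'\subseteq R$ suitable for $R$. It is suitable for $M$, because $n(M)-n(M\setminus R')=n(R)-n(R\setminus R')$.

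Suppose now that $\Delta(K)=0$, so that every nonempty subset of $M$ has nonnegative deficiency. Take $l\in K$, which must be two-valued. Choose $u\in X_{K-l}$ such that one of $(u,0_l)$, $(u,1_l)$ represents $y$. The other represents a different class, so (b) excludes every relation $(0_l,w)\sim(1_l,w')$ with $w,w'\in X_R$. Hence $n(R+l)=2n(R)$, and $\Delta(R+l)\ge0$ gives $n(R)\le|R|+1$.

By irredundancy, $n(L)=|L|+1$ for all $L\subseteq R$. So $R$ consists of pairwise twins, and $n(M)-n(K)=n(R)-1=|R|$. □

The next two proofs use the following observation:

$$\text{if }\Delta(M)\ge9,\ T\subseteq M\text{ is linear and }|M\setminus T|\le5,\text{ then }M\text{ is linear.}\tag{6}$$

Indeed, Property 5 gives $2n(T)\ge2|M|-8>n(M)$, so Property 3(b) applies.

**Property 8.** *Every irredundant set $M$ with $\Delta(M)\ge9$ is linear.*

*Proof.* Let $M$ be a minimal counterexample and $N=n(M)$. If $n(M-j)\le N-2$ for some $j$, then $\Delta(M-j)\ge9$. So $M-j$ is linear, and $M$ is linear by (6). Hence $n(M-j)=N-1$ for all $j\in M$.

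Property 7 and irredundancy give a set $R\subseteq M$ of six pairwise twins with $n(M\setminus R)=N-6$. Let $T$ consist of one attribute of $R$ together with all its twins in $M$. Then $T$ is linear, by Property 3(a) and Property 3(b) applied to pairs of twins. By (6), there are distinct $j,j'\in M\setminus T$. Neither is a twin of an attribute of $R$.

Let $i\in R$ and $K=M-i-j$. We claim that $\lambda_K(i)\ge2$. Otherwise $n(K)=N-2$ and $\lambda_K(i)=\lambda_K(j)=1$. Either case of Property 6, applied to $K$ and $\{i,j\}$, would then make $i$ and $j$ twins.

By Property 1(c), removing the attributes of $R$ from $M-j$ one at a time therefore lowers $n$ by at least $2$ each time. The same holds for $j'$. With $B=(M\setminus R)-j-j'$, we obtain

$$n(B+j)\le N-13,\qquad n(B+j')\le N-13,\qquad n(B+j+j')=N-6.$$

So $\lambda_{B+j}(j')\ge7$. By Property 1(b), one of $\lambda_B(j)$, $\lambda_B(j')$ is at least $3$. Hence $n(B)\le N-16$. Since $|B|=|M|-8$, we get $\Delta(B)\ge\Delta(M)$, and $B$ is linear by minimality. Now

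$$n(M\setminus R)=N-6\le2|M|-15<2(|B|+1)\le2n(B).$$

So $M\setminus R$ is linear by Property 3(b). Restoring the attributes of $R$ raises $n$ by $1$ each time, and Property 3(b) shows that $M$ is linear. This is a contradiction. □

### 4.5 A Description of All AP Functions

We first remove the assumption of irredundancy.

**Property 9.** *Every $M\subseteq C$ with $\Delta(M)\ge14$ is linear.*

*Proof.* Let $M$ be a minimal counterexample. We have $4^{|M|}\ge2^{n(M)+14}>n(M)^3$. By Property 4, there are distinct $i,j\in M$ such that $K=M-i-j$ satisfies $\delta=n(M)-n(K)\ge1$.

If $\delta\ge4$, then $\Delta(K)\ge14$. So $K$ is linear, and $M$ is linear by (6).

If $\delta\le3$, take a minimal $I\subseteq K$ with $n(I)=n(K)$. It is irredundant. Properties 5 and 2 give $|K\setminus I|+1\le n(K\setminus I)\le\delta$. Therefore $|M\setminus I|\le\delta+1\le4$, and

$$\Delta(I)=\Delta(M)-2|M\setminus I|+\delta\ge14-2-\delta\ge9.$$

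So $I$ is linear by Property 8, and $M$ is linear by (6). Both cases contradict the choice of $M$. □

Our main result follows.

**Proposition 3.** *Let $f$ map $X_1\times\dots\times X_m$ onto a set $Y$ of $k$ labels. Then $f$ is AP if and only if*

$$f(x)=\Big(\prod_{i\notin C}\varphi_i(x_i)\Big)\,h(x_C),$$

*where $G$ is an abelian group acting freely on $Y$, each $\varphi_i$ maps $X_i$ to $G$, the group $G$ is admissible for $h\colon X_C\to Y$, and*

$$|C|\le\min\Big\{q-1,\ \frac{q+13}{2}\Big\},\qquad q=\frac{k}{|G|}.$$

*Proof.* Sufficiency is Proposition 2. For necessity, take the representation of Section 4.2, in which $n(C)=q$. Property 5 gives $|C|\le q-1$. If $2|C|-q\ge14$, then $C$ is nonempty and is linear by Property 9, which contradicts Property 3(c). □

This answers Problem 1. For a given $k$, the AP functions of every arity arise from cores of bounded arity by adding attributes that act as translations.

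## 5 Affine Cases and Extremal Examples

Call $f$ **affine** if its labels can be identified with distinct elements of an abelian group so that $f(x)=\alpha+\sum_i\varphi_i(x_i)$. A representation with an empty core makes $f$ affine over a group of order $k$.

**Proposition 4.** *Let $f$ be AP with $k$ labels.*

*(a) If $k$ is prime and $f$ depends on more than $\min\{k-1,(k+13)/2\}$ attributes, then $f$ is affine over $\mathbb Z_k$.*

*(b) If $k\le3$, then $f$ is affine over $\mathbb Z_k$. Some AP function with four labels is not affine.*

*(c) If the attributes are Boolean and $k\le4$, then $f$ is affine. Some AP function with Boolean attributes and five labels is not affine.*

*Proof.* We keep the notation of Section 4.

(a) If $G$ is trivial, $f$ depends only on the attributes of $C$, and there are too few of them. So $|G|=k$ and $C=\emptyset$.

(b) We may assume $C\ne\emptyset$, so that $G$ is trivial and $|C|\le2$. A two-valued attribute would make $C$ linear by Property 3(a,b), which is impossible. So $k=3$ and the attributes of $C$ are three-valued. Then $h$ is unary or is a Latin square of order three, and both are affine over $\mathbb Z_3$.

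For the example, take the addition table of $\mathbb Z_3$, with labels $\ell_0,\ell_1,\ell_2$, and give the cell $(2,2)$ a new label $\ell_*$. No row or column repeats a label, so (1) holds. If the function were affine, the rectangles $\{0,1\}\times\{0,2\}$ and $\{1,2\}\times\{1,2\}$ would give $\ell_1+\ell_2=2\ell_0=\ell_2+\ell_*$. This forces $\ell_*=\ell_1$.

(c) Assume $k=4$ and $C\ne\emptyset$. Since $C$ is not linear, Property 3 forces $q=4$ and $n(\{i,j\})=4$ for every pair in $C$. So $G$ is trivial and $|C|\in\{2,3\}$. If $|C|=2$, then $h$ is injective. If $|C|=3$, distinct points with the same label are antipodal, so $h$ is $(x_1+x_3,x_2+x_3)$ up to renaming of labels. Both are affine over $\mathbb Z_2^2$.

For the example, label the $i$-th unit vector of $\{0,1\}^3$ and its antipode by $\ell_i$, and give $000$ and $111$ labels of their own. Distinct points with the same label share no entry, so (1) holds. Suppose the function is affine, with $f(000)=0$. Then $\ell_1=\ell_2+\ell_3$, and likewise for $\ell_2$ and $\ell_3$. Summing gives $f(111)=\ell_1+\ell_2+\ell_3=0=f(000)$, a contradiction. □

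For Boolean attributes and $k=2$, part (b) and Proposition 2 give back the theorem of [Couceiro *et al.*, 2017]. We now show that cores of about $q/2$ attributes do occur.

**Proposition 5.** *For every $k\ge5$ there is a non-affine AP function with $k$ labels all of whose representations as in Proposition 2 have $q=k$ and $|C|=\lfloor(q-1)/2\rfloor$.*

*Proof.* Let $m=\lfloor(k-1)/2\rfloor$, and let $\sigma$ be a permutation of $Y$ with two cycles, of lengths $m$ and $k-m>m$. On $Y\times\{0,1\}^{m-1}$, define

$$f(z,x_2,\dots,x_m)=\sigma^{x_2+\dots+x_m}z.$$

If the first attribute belongs to $K$, then (1) follows by cancelling a power of $\sigma$. Otherwise, the premise of (1) says that $\sigma^s$ has a fixed point, where $s$ is the difference between the sums of $u$ and $u'$. As $|s|<m$, this forces $s=0$, and (1) again holds.

So $f$ is AP, and it depends on all $m$ attributes. If it were affine, $\sigma$ would be a translation, and its cycles would have equal lengths.

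Let $t$ belong to an admissible group. Apply (2) with $K=\{1\}$ to $tf(z,0,\dots,0)=f(tz,0,\dots,0)$. This gives $t\sigma=\sigma t$, so $t$ preserves the short cycle. For $z$ on that cycle, $tz=\sigma^sz$ with $0\le s<m$. By (2) with $K=\{2,\dots,m\}$, we get $t=\sigma^s$ on all of $Y$.

Likewise $t^{-1}=\sigma^{s'}$ with $0\le s'<m$. The order of $\sigma$ is at least $2m$, so $s=s'=0$. Only the trivial group is admissible for $f$, and the core must contain every attribute. □

The bound $\lfloor(q+13)/2\rfloor$ exceeds $\lfloor(q-1)/2\rfloor$ by exactly $7$.

Large cores also occur with Boolean attributes. For $m\ge4$, the function

$$f(x)=(x_1+\dots+x_m \bmod m,\ \ x_1+x_2\bmod 2)$$

satisfies (1) and takes every value except $(0,1)$, so $k=2m-1$. The unit vectors satisfy $f(e_1)=f(e_2)\ne f(e_3)=f(e_4)$ and $f(e_1+e_2)=f(e_3+e_4)$. This is impossible for an affine function over a group of odd order. When $k$ is prime, the core therefore has $(k+1)/2$ attributes.

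## 6 Conclusion and Open Questions

We have described the functions for which analogical extension is error-free, for arbitrary nominal attributes and any finite number of labels. The affine form found in the Boolean case persists up to three labels, and up to four when the attributes are Boolean. Beyond that, it holds outside a core whose size is bounded in terms of the number of labels alone.

Two questions remain. First, we have determined the largest necessary core only up to an additive constant, and we know no function that needs more than $(q+1)/2$ core attributes. Second, it is open whether a function that violates (1) only rarely must be close to one of the functions of Proposition 3.
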